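\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CB}{\textsc{Challenger Bribery}}
\newcommand{\CUP}{\textsc{Cup Bribery}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximating Bribery for a Challenger\\ in Challenge the Champ Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{challenge the champ tournament}, $n$ players enter in a fixed order, and each newcomer plays the current champ for the title. Earlier work on bribery in this format assumes that the briber's favorite is the initial champ, which makes the problem a variant of knapsack. We ask how well the favorite's winning probability can be maximized when the favorite enters in position $k$ and any match may be bribed in advance.

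For every $\varepsilon>0$, it is NP-hard to tell whether the best winning probability is $1$ or below $2^{-n^{1-\varepsilon}}$, even with unit prices and match probabilities in $\{0,\frac12,1\}$. Nevertheless, for every fixed $c>0$ we give a polynomial-time $2^{cn/\log n}$-approximation for arbitrary prices and probabilities. Under the Satisfiability Hypothesis, this ratio cannot be improved to $2^{n/\log^{1+\varepsilon}n}$. We also give an approximation scheme with running time $(2/\varepsilon)^{O(k)}$ times a polynomial. The same approximation bounds hold for cup tournaments, with $n$ in place of $k$. All our algorithms are deterministic and never exceed the budget.
\end{abstract}

\section{Introduction}

Someone who wants a particular player to win an elimination tournament can spend money in two ways. They can pay the player's opponents to lose, or they can fix other matches so that the player meets easier opponents. The second option makes bribes interact, since the value of fixing one match depends on whether other bribes cause that match to be played. We study how much this interaction costs computationally, first in challenge the champ tournaments and then in cup tournaments.

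\paragraph{Our Setting.}
Players $e_1,\dots,e_n$ enter in this order. Player $e_1$ starts as the champ, every later player plays the current champ once, and the winner of each match holds the title. Mattei et al.~\cite{MGKM} introduced probabilistic bribery for this format. Chaudhary, Molter, and Zehavi~\cite{CMZ} studied it under the name \textsc{Constructive Bribery for Challenge the Champ Tournaments} (CBCCT). The following is known.
\begin{itemize}
\item CBCCT has a pseudo-polynomial algorithm~\cite{MGKM}.
\item It is weakly NP-hard, and W[1]-hard for the number of players. The W[1]-hardness carries over to cup tournaments~\cite{CMZ}.
\item It is fixed-parameter tractable for the number of distinct prices, and for the number of distinct probabilities~\cite{CMZ}.
\end{itemize}

In CBCCT the favorite $e^*$ is the initial champ. Thus $e^*$ has to beat everybody, no other match matters, and the winning probability is a product. We ask:
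\begin{center}
\emph{How well can the briber do when the favorite is one of the challengers?}
\end{center}
In our problem, \CB, the favorite is $e_k$. As in the cup problem of~\cite{CMZ}, every pair of players has a list of price-probability pairs, and all bribes are paid before the tournament starts. The case $k=1$ is CBCCT.

\paragraph{Our Contribution.}
We determine the best polynomial-time approximation ratio, up to a factor $\log^{o(1)}n$ in the exponent. The lower bound assumes the Satisfiability Hypothesis (SH), which says that for no $\varepsilon>0$ can 3-SAT on $v$ variables be solved in time $2^{O(v^{1-\varepsilon})}$. We write $\OPT$ for the best winning probability within the budget, and $N$ for the input length.

\smallskip\noindent\emph{Arbitrary position.} In Sections~\ref{sec:hard} and~\ref{sec:alg} we prove the following for all fixed $c,\varepsilon>0$.
\begin{itemize}
\item \CB{} has a polynomial-time $2^{cn/\log n}$-approximation.
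\item It is NP-hard to distinguish $\OPT=1$ from $\OPT<2^{-n^{1-\varepsilon}}$. Under SH, no polynomial-time algorithm distinguishes $\OPT=1$ from $\OPT<2^{-n/\log^{1+\varepsilon}n}$.
\end{itemize}
The hard instances use only the prices $0,1$ and the probabilities $0,\frac12,1$. Hence, unless $\mathrm P=\mathrm{NP}$, none of the three algorithms for CBCCT listed above extends to challengers. The hardness comes from the matches in which $e^*$ does not play. If those cannot be bribed, then there is a fully polynomial-time approximation scheme (FPTAS) for every position.

\smallskip\noindent\emph{Position as a parameter.} The position $k$ controls the transition between the knapsack problem and these hard instances.
\begin{itemize}
\item Winning probability $(1-\varepsilon)\OPT$ can be reached in time $(2/\varepsilon)^{O(k)}N^{O(1)}$. For every integer $1\le L\le k$, ratio $2^{k/L}$ can be reached in time $2^{O(L)}N^{O(1)}$.
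\item Under SH, no constant ratio can be reached in time $2^{k^{1-\varepsilon}}N^{O(1)}$.
\end{itemize}
In particular, there is a polynomial-time approximation scheme for $k=O(\log n)$. Under SH, there is no polynomial-time constant-factor approximation for $k\le\log^{1+\varepsilon}n$. For comparison, trying all bribes among the first $k$ players takes time $2^{\Theta(k^2)}$ even when each pair has only two options.

\smallskip\noindent\emph{Cup tournaments.} We prove the same upper and lower bounds on the approximation ratio for cups, with $n$ in place of $k$. So the cup problem, although W[1]-hard for the number of players, has a single-exponential approximation scheme for that parameter.

\smallskip
Our algorithms must cope with prices given in binary and with exponentially small probabilities. Rounding $d$ probabilities to powers of $1+\varepsilon$ leaves $N^{\Theta(d)}$ possibilities, which is too many. We instead use a rounding grid that depends on the money spent so far. We show that polynomially many grids, each with $(2/\varepsilon)^{O(d)}$ points, serve all budgets at once.

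\paragraph{Other Related Works.}
When all outcomes are deterministic, cups can be manipulated in polynomial time~\cite{RW,MGKM}. With probabilistic outcomes, Chaudhary, Molter, and Zehavi~\cite{CMZ2} proved that it is NP-hard to decide whether a coalition can make $e^*$ win a cup with probability~$1$. Their reduction lets a random clause player meet a random variable player, and our cup reduction borrows this idea. We know of no published approximation threshold for either format. Other recent work on challenge the champ tournaments concerns the choice of the order~\cite{BCD,BCGJS}.

The closest algorithmic work that we know is by Arunachaleswaran et al.~\cite{AKRZ}. They modify a layered Markov chain under a budget, and obtain an additive approximation scheme for constant width and convex costs. Like them, we sometimes optimize once for each point of a net of weight vectors. Our chains have unbounded width, our prices are arbitrary, and our guarantees are multiplicative.

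Our representative families combine the notions of approximate convex Pareto sets~\cite{DY} and one-exact Pareto sets~\cite{HBRTV}, which were studied for a constant number of objectives. Without costs, they resemble $\varepsilon$-kernels~\cite{AHV}. Our grids are scaled by an approximately proportionally fair point~\cite{KMT}. We find this point by a volume argument in the style of Khachiyan~\cite{Kha}; see~\cite{WY} for related arguments on growing point sets. We also use the trimming method of Ibarra and Kim~\cite{IK} and the binary grouping of Bentley and Saxe~\cite{BS}. An FPTAS for \textsc{Product Knapsack}, a close relative of the case $k=1$, appears in~\cite{PST}.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

Logarithms are binary, $\mathbb N$ contains $0$, and vectors are compared coordinatewise.

\begin{definition}[Bribe Vector, Bribery]
For $i<j$, the \emph{bribe vector} $C_{ij}$ is a list of pairs $(b,p)$ with $b\in\mathbb N$ and rational $p\in[0,1]$. Such an entry means that, at price $b$, player $e_i$ beats $e_j$ with probability $p$. Every list has an entry of price $0$. A \emph{bribery} selects one entry from each list, and its \emph{cost} is the sum of the selected prices. We write $p_{ij}$ for the selected probability.
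\end{definition}

Matches have independent outcomes. In a challenge the champ tournament, $e_1$ is the first champ. For $j=2,\dots,n$, the winner of the match between $e_j$ and the champ becomes the champ. The last champ wins the tournament.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\underline{\CB}\\[5pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & Players $e_1,\dots,e_n$, a favorite $e^*=e_k$, bribe vectors $C_{ij}$, and a budget $B\in\mathbb N$.\\
\textbf{Task:} & Find a bribery of cost at most $B$ that maximizes the probability that $e^*$ wins the challenge the champ tournament.
\end{tabularx}
\end{minipage}}\end{center}

An \emph{$r$-approximation} returns a bribery of cost at most $B$ with winning probability at least $\OPT/r$. All numbers are given in binary. Let $Q\le 2^N$ be the product of all denominators in the input. Under any bribery, the probability of any event determined by match outcomes is an integer multiple of $1/Q$. In particular, it is either $0$ or at least $\mu:=2^{-N}$.

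\paragraph{Cup Tournaments.}
In \CUP, $n$ is a power of two and the players are seeded at the leaves of a complete binary tree. At each inner node, the winners of the two children play. The rest of the definition is unchanged. This is the optimization version of the cup problem in~\cite{CMZ}. There, each of the two players in a match has a bribe vector, and we list all resulting options for the match in one vector. In our hard instances, at most one player per match accepts a bribe, and it is never $e^*$.

\paragraph{Complexity Assumptions.}
SH goes back to Stearns and Hunt~\cite{SH}. The form stated in the introduction, also called Weak ETH, is equivalent to theirs~\cite{MIT}. We do not assume the stronger Exponential Time Hypothesis, whose refutation was announced in 2026~\cite{OAI}. We use the following known result.

\begin{proposition}\label{prop:gap}
There are constants $\gamma>0$ and $\Delta$ for which the following promise problem is NP-hard and, under SH, has no $2^{O(m^\beta)}$-time algorithm for any $\beta<1$. The input is a CNF formula with $m$ clauses of at most three literals, in which each variable occurs in at most $\Delta$ clauses. A yes-instance is satisfiable. In a no-instance, every assignment violates at least $\gamma m$ clauses.
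\end{proposition}

Without the bound $\Delta$, this is the PCP theorem~\cite{ALMSS} together with~\cite[Corollary~5.1]{MIT}, which rests on Dinur's PCP~\cite{Din}. The reduction of Papadimitriou and Yannakakis~\cite{PY} bounds the occurrences, preserves satisfiability, and changes $m$ and the gap by constant factors only.

\section{Hardness Results}\label{sec:hard}

Call an instance \emph{simple} if all prices are in $\{0,1\}$, all probabilities are in $\{0,\frac12,1\}$, and all bribe vectors have at most two entries. Both of our reductions produce simple instances. In them, $e^*$ wins only if $R$ independent random checks of a formula succeed. The briber may divide the budget unevenly among the checks, so we first show that this does not help much.

\paragraph{Testing a Formula under a Shared Budget.}
Let $\varphi$ be a formula as in Proposition~\ref{prop:gap}, with $m$ clauses and $v\le3m$ variables. Let $M$ be the power of two with $6m\le M<12m$. Fix a list $A_1,\dots,A_M$ of \emph{tests} that consists of all clauses, viewed as sets of literals, and all pairs $\{x,\neg x\}$, with repetitions as needed. Put $\alpha=\gamma/(24\Delta)$.

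\begin{lemma}\label{lem:tests}
Let $\varphi$ be a no-instance. For $r=1,\dots,R$, let $0\le u_r\le M$, and let $U_r$ be a set of literals that is disjoint from at most $u_r$ tests. If
\[
\sum_{r=1}^R\bigl(|U_r|+M-u_r\bigr)\le R(M+v),
\]
then $\prod_r(1-u_r/M)<2^{-\alpha R}$.
\end{lemma}

\begin{proof}
Add at most $u_r$ literals to $U_r$ so that it meets every test. The resulting set contains a literal of every variable. So its size is $v+h$, where $h$ is the number of variables of which it contains both literals. An assignment whose true literals all lie in this set violates at most $\Delta h$ clauses. Hence $|U_r|+u_r\ge v+\gamma m/\Delta$.

Substituting this into the hypothesis gives $2\sum_ru_r\ge R\gamma m/\Delta$, and so $\sum_ru_r/M\ge\alpha R$. The product is therefore at most $\exp(-\alpha R)$.
\end{proof}

\paragraph{Hardness of \CB.}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and $c>1$. The following hold for simple instances of \CB.
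\begin{enumerate}
\item[(a)] It is NP-hard to distinguish $\OPT=1$ from $\OPT<2^{-n^{1-\varepsilon}}$.
\item[(b)] Under SH, no polynomial-time algorithm distinguishes $\OPT=1$ from $\OPT<2^{-n/\log^{1+\varepsilon}n}$.
\item[(c)] Under SH, no $2^{k^{1-\varepsilon}}N^{O(1)}$-time algorithm distinguishes $\OPT=1$ from $\OPT<1/c$.
\item[(d)] Under SH, no polynomial-time algorithm distinguishes $\OPT=1$ from $\OPT<1/c$, even if $k\le\log^{1+\varepsilon}n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\varphi$ and $R$, we build $R$ consecutive \emph{stages}. Stage $r$ starts with one player for each node of a complete binary tree with $M$ leaves, in breadth-first order. The root player is called $s_r$, and the leaves stand for the tests. The stage ends with one player for each literal. The favorite $e^*=s_{R+1}$ enters after the last stage.

In every match, the player who entered earlier wins with probability $1$ and no bribe is available, with three exceptions.
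\begin{itemize}
\item An inner tree node loses to its first child with probability $\frac12$, and to its second child with probability $1$.
\item For each $\lambda\in A_t$, the leaf of test $A_t$ can be paid $1$ to lose to the player of $\lambda$ in the same stage.
\item A literal player of stage $r$ can be paid $1$ to lose to $s_{r+1}$.
\end{itemize}
The budget is $B=R(M+v)$. We have $k=n=\Theta(Rm)$.

Fix a bribery, and let $U_r$ be the set of literals whose players are paid in stage $r$. Suppose that $s_r$ holds the title. The title then moves down the tree to a uniformly random leaf. That leaf hands it to the first literal player against whom it was bribed, if there is one, and nobody else in the stage takes it afterward. Say that a test \emph{passes} if this literal exists and belongs to $U_r$. Then $s_{r+1}$ takes the title exactly when the random test passes. Otherwise the champ beats all remaining players, including $e^*$. If $u_r$ tests fail in stage $r$, then $e^*$ wins with probability $\prod_r(1-u_r/M)$.

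\emph{Yes-instances.} Fix a satisfying assignment. In each stage, pay the $v$ true literals, and pay each leaf to lose to one true literal of its test. This costs $B$ and makes all tests pass, so $\OPT=1$.

\emph{No-instances.} Every passing test meets $U_r$, and its leaf has received a bribe. Thus stage $r$ costs at least $|U_r|+M-u_r$. Lemma~\ref{lem:tests} gives $\OPT<2^{-\alpha R}$.

It remains to choose $R$, which will always be a power of two. We may assume that $m$ is large.

For (a), take $R=\Theta(m^{\lceil1/\varepsilon\rceil})$. The reduction is polynomial, and $n^{1-\varepsilon}=O(Rm/(Rm)^{\varepsilon})=o(R)$.

For (b), put $\beta=1/(1+\varepsilon/2)$ and take $R=2^{\Theta(m^\beta)}$. Then
\[
n/\log^{1+\varepsilon}n=O\bigl(Rm^{1-\beta(1+\varepsilon)}\bigr)=o(R).
\]
A polynomial-time algorithm would thus decide $\varphi$ in time $2^{O(m^\beta)}$.

For (c), take a constant $R$ with $2^{\alpha R}\ge c$. Then $k=O(m)$, so the algorithm would decide $\varphi$ in time $2^{O(m^{1-\varepsilon})}$.

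For (d), take the instance from (c), and append players who lose to all earlier players until $k\le\log^{1+\varepsilon}n$. This leaves $\OPT$ unchanged, and the instance has size $2^{O(m^{1/(1+\varepsilon)})}$.
\end{proof}

\paragraph{Hardness of \CUP.}
In a cup, a random test cannot meet all literals in turn. We let it meet one random literal instead, which scales the winning probability by a known factor.

\begin{theorem}\label{thm:cuphard}
Fix $\varepsilon\in(0,1)$. On simple instances, \CUP{} has no polynomial-time $2^{n^{1-\varepsilon}}$-approximation unless $\mathrm P=\mathrm{NP}$. Under SH, it has no polynomial-time $2^{n/\log^{1+\varepsilon}n}$-approximation, and no constant-factor approximation in time $2^{n^{1-\varepsilon}}N^{O(1)}$.
\end{theorem}

\begin{proof}
Every match that is not specified below is won by the player seeded further left and cannot be bribed.

The \emph{gadget} for a set $A$ of at most three literals is a cup on eight players. It has one player labeled $\lambda$ for each $\lambda\in A$, and the others are unlabeled. In the first round, each labeled player meets an unlabeled one, who wins unless paid $1$ to lose. In the next two rounds, labeled players beat unlabeled ones. So the bribes determine the winner of the gadget. The winner has label $\lambda$ only if the bribe for $\lambda$ is paid, and it does have label $\lambda$ if that is the only bribe paid in the gadget.

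A \emph{stage} is a cup on $16M$ players. Its left half consists of the gadgets for $A_1,\dots,A_M$, whose players we call \emph{testers}. Its right half consists of one gadget for each of the $2v$ sets $\{\lambda\}$ and $M-2v$ gadgets for $\emptyset$, whose players we call \emph{responders}. Matches between different gadgets in the same half are fair coin flips. Within a stage, a responder beats a tester exactly when both are labeled and their labels agree.

One half of the tournament consists of $R$ stages, where $R$ is a power of two. Across stages, testers beat responders. The other half consists of $e^*$ and dummy players. The favorite beats dummies and responders, and loses to testers. Thus $e^*$ wins exactly when every stage is won by a responder. We set $B=R(M+v)$. We have $n=32MR=\Theta(Rm)$.

Fix a bribery, and let $U_r$ be the set of literals whose bribe is paid in the right half of stage $r$. A test passes if the winner of its gadget has a label in $U_r$. The final of a stage is played between the winners of two independent, uniformly random gadgets. So if $u_r$ tests fail in stage $r$, then $e^*$ wins with probability $M^{-R}\prod_r(1-u_r/M)$.

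As in the proof of Theorem~\ref{thm:hard}, a satisfying assignment makes all tests pass at cost $B$, and stage $r$ always costs at least $|U_r|+M-u_r$. Hence $\OPT=M^{-R}$ for yes-instances, and $\OPT<2^{-\alpha R}M^{-R}$ for no-instances. The winning probability of a given bribery can be computed in polynomial time, from the leaves upward. So a $2^{\alpha R}$-approximation separates the two cases. We finish by choosing $R$ as in parts (a), (b), and (c) above.
\end{proof}

\section{Algorithmic Results}\label{sec:alg}

Our algorithms are dynamic programs over partial briberies. A partial bribery has a cost and a vector $x$ of probabilities. Once the remaining bribes are fixed, the winning probability is $\ip gx$ for some $g\ge0$. It therefore suffices to keep a good partial bribery for each $g$ and each cost bound. We first develop tools for this, and then apply them to the two formats. We assume without loss of generality that $1/\varepsilon$ is an integer.

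\paragraph{Representative Families.}
We begin with one dimension, where standard trimming~\cite{IK} suffices.

\begin{lemma}\label{lem:scalar}
Let $w_0\ge0$ be rational. For $t=1,\dots,s$, let a list of priced maps $w\mapsto\alpha w+\beta$ with rational $\alpha,\beta\ge0$ be given. Choosing one map from each list and applying them in order yields values $w_1,\dots,w_s$. For $\delta\in(0,1)$, we can compute, in time polynomial in the input length and $1/\delta$, a list of choices with the following property. For every choice, some listed choice costs no more and has final value at least $(1-\delta)w_s$. If all nonzero values lie in $[2^{-b},2^b]$, where $b\ge1$, then the list has length $O(sb/\delta)$.
\end{lemma}

\begin{proof}
After each step, keep a cheapest partial choice overall, and a cheapest one with value in each interval $((1-\delta/s)^{j+1},(1-\delta/s)^j]$ for $j\in\mathbb Z$. As $\alpha,\beta\ge0$, each step loses at most a factor $1-\delta/s$ in the final value. A polynomially bounded $b$ always exists.
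\end{proof}

\begin{corollary}
\CB{} has an FPTAS if only matches involving $e^*$ can be bribed.
\end{corollary}

\begin{proof}
For $k>1$, the probability $q_i$ that $e^*$ challenges $e_i$ is fixed. The winning probability is $\bigl(\sum_{i<k}q_i(1-p_{ik})\bigr)\prod_{j>k}p_{kj}$. For $k=1$, it is the product alone. Lemma~\ref{lem:scalar} applies to both.
\end{proof}

A \emph{family} $X$ of dimension $d\le n+1$ is a finite set of members, each with a cost in $\mathbb N$ and a vector in $[0,1]^d$ whose entries are multiples of $1/Q$. Every family, and every subfamily, must have a member of cost $0$. We use the same letter for a member and its vector. For $g\in\mathbb R^d_{\ge0}$ and $c\in\mathbb N$, let $\val_X(g,c)$ be the largest value of $\ip gx$ over members of cost at most $c$.

\begin{definition}[Representative Family]
A subfamily $X'$ \emph{$\lambda$-represents} $X$ if $\val_{X'}(g,c)\ge\lambda\,\val_X(g,c)$ for all $g\ge0$ and $c\in\mathbb N$.
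\end{definition}

A \emph{search procedure} for $X$ takes a rational $g\ge0$ and $\delta>0$. It returns a subfamily $X'$ with $\val_{X'}(g,c)\ge(1-\delta)\val_X(g,c)$ for this $g$ and all $c$. The size of $X'$ must be polynomial in $N$, $1/\delta$, and the length of $g$. By Lemma~\ref{lem:scalar} with $s=1$, an explicitly listed family has a polynomial-time search procedure.

The next lemma provides the scales of our grids. For a vector $a$, write $\bar a=a+(\mu,\dots,\mu)$.

\begin{lemma}\label{lem:anchor}
With $O(dN)$ calls to a search procedure for $X$ and polynomial additional time, we can compute \emph{thresholds} $0=\theta_0<\dots<\theta_{H}=\infty$ and \emph{anchors} $a^0,\dots,a^{H-1}$, where $H\le d(N+1)+1$, such that for each $h<H$:
\begin{enumerate}
\item[(i)] $a^h$ is a convex combination of members of cost at most $\theta_h$;
\item[(ii)] every member $x$ of cost less than $\theta_{h+1}$ satisfies $\sum_i x_i/\bar a^h_i\le12d$.
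\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\theta=0$ and a member $a$ of cost $0$, which any call provides. Repeat the following steps.
\begin{enumerate}
\item Call the search procedure with $g_i=1/\bar a_i$ and $\delta=\frac12$. Let $x$ be a cheapest returned member with $\ip gx>6d$, and let $c$ be its cost. If there is none, let $c=\infty$.
\item If $c>\theta$, record $a$ as the next anchor, with threshold $\theta$, and set $\theta:=c$.
\item If $c=\infty$, stop. Otherwise replace $a$ by $(1-\frac1{2d})a+\frac1{2d}x$.
\end{enumerate}
In step~3, the cost of $x$ is at most $\theta$, which gives (i). Suppose that a member $x'$ of cost less than $c$ had $\ip g{x'}>12d$. Then the search would have returned a member of cost less than $c$ and value above $6d$, contradicting the choice of $x$. This gives (ii).

After an update, the new $\bar a$ is at least $(1-\frac1{2d})(\bar a+\frac1{2d}x)$. So $\prod_i\bar a_i$ grows by a factor of at least
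\[
\Bigl(1-\frac1{2d}\Bigr)^d\prod_i\Bigl(1+\frac{x_i}{2d\,\bar a_i}\Bigr)\ge\frac12\Bigl(1+\frac{\ip gx}{2d}\Bigr)>2 .
\]
The product always lies in $[2^{-dN},2^d]$, so there are at most $d(N+1)$ updates. After $t$ updates, the entries of $a$ are multiples of $1/(Q(2d)^t)$, so all numbers have polynomial length.
\end{proof}

The \emph{level} of a cost $c$ is the index $h$ with $\theta_h\le c<\theta_{h+1}$. For $\eta\in(0,1]$, define the \emph{grid}
\[
\Gamma(h,\eta)=\Bigl\{(\eta\, m_i\bar a^h_i)_{i\le d}\;:\;m\in\mathbb N^d,\ \textstyle\sum_i m_i\le12d/\eta\Bigr\}.
\]
It has $\binom{d+\lfloor12d/\eta\rfloor}{d}\le(36/\eta)^d$ points. Suppose that $0\le y\le x$ for a member $x$ of cost less than $\theta_{h+1}$. Round each $y_i$ down to a multiple of $\eta\bar a^h_i$, and call the result $y'$. Then
\begin{equation}\label{eq:round}
y'\in\Gamma(h,\eta)\qquad\text{and}\qquad 0\le y-y'\le\eta\,(a^h+x).
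\end{equation}
The first claim follows from (ii). For the second, note that $y_i=0$ if $x_i=0$, and $\mu\le x_i$ otherwise.

The anchors also let us round the weight vector $g$.

\begin{lemma}\label{lem:rep}
A subfamily of size $(2/\varepsilon)^{O(d)}N^{O(1)}$ that $(1-\varepsilon)$-represents $X$ can be computed with $(2/\varepsilon)^{O(d)}N^{O(1)}$ steps and calls to a search procedure. Each call has $\delta\ge\varepsilon/2$ and a weight vector of polynomial length.
\end{lemma}

\begin{proof}
Compute anchors, and put $\eta=\varepsilon/48$. For each $h$ and each $m\in\mathbb N^d$ with $\sum_im_i\le d/\eta$, call the search procedure with $g'_i=\eta m_i/\bar a^h_i$ and $\delta=\varepsilon/2$. Return the union of the answers. There are $(2/\varepsilon)^{O(d)}$ choices of $m$, which gives the bounds.

Fix $g$ and $c$, and let $x$ attain $V=\val_X(g,c)$. We may assume that $V>0$. We may also set $g_i=0$ wherever $x_i=0$, since this preserves $V$ and increases the value of no member. Let $h$ be the level of $c$. By (i), we have $\ip g{\bar a^h}\le\ip g{a^h+x}\le2V$. Scale $g$ so that $\ip g{\bar a^h}=d$; then $d\le 2V$.

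The vector $m$ with $m_i=\lfloor g_i\bar a^h_i/\eta\rfloor$ is among those tried, and its $g'$ satisfies $g'\le g$. By (ii),
\[
\ip{g-g'}x\le12d\eta\le\varepsilon V/2 .
\]
So this call returns a member $x'$ of cost at most $c$ with $\ip g{x'}\ge\ip{g'}{x'}\ge(1-\varepsilon/2)^2V\ge(1-\varepsilon)V$.
\end{proof}

\paragraph{An Approximation Scheme for Challengers.}
We now state our main algorithmic result.

\begin{theorem}\label{thm:alg}
For \CB, we can compute a bribery of cost at most $B$ whose winning probability is
\begin{enumerate}
\item[(a)] at least $(1-\varepsilon)\OPT$, in time $(2/\varepsilon)^{O(k)}N^{O(1)}$, for any $\varepsilon\in(0,1)$;
\item[(b)] at least $2^{-k/L}\OPT$, in time $2^{O(L)}N^{O(1)}$, for any integer $1\le L\le k$.
\end{enumerate}
\end{theorem}

We view the sequence of champs as a Markov chain on the states $1,\dots,k+1$, where $k+1$ means that $e^*$ has won. Its transition probabilities are
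\[
P_{ij}=(1-p_{ij})\prod_{i<h<j}p_{ih}\quad(i<j\le k),\qquad P_{k,k+1}=\prod_{h>k}p_{kh}.
\]
All other $P_{ij}$ are $0$, and the chain stops with the remaining probability. The favorite wins exactly when the chain gets from $1$ to $k+1$.

For $i\le k$, \emph{row $i$} of a bribery consists of the entries selected from the lists $C_{ij}$ with $j>i$. The transitions out of $i$ depend only on row $i$. Matches between two players who both enter after $e^*$ are irrelevant, and we select entries of price $0$ for them.

For fixed numbers $z_j\ge0$, Lemma~\ref{lem:scalar} applies to choosing row $i$ with objective $\sum_jP_{ij}z_j$. For $i<k$, start with $0$ and apply $w\mapsto p_{ij}w+(1-p_{ij})z_j$ for $j=k,k-1,\dots,i+1$. For $i=k$, the objective is a product.

We will choose the rows from last to first. Rounding all $d$ computed values after each row would require precision about $\varepsilon/d$, and hence time $d^{O(d)}$. We therefore arrange the values in groups and round the large groups rarely. Each of the $O(\log d)$ groups has its own anchors, and recording all their levels could cost a factor $N^{O(\log d)}$. The following lemma lets us avoid this factor.

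\begin{lemma}\label{lem:index}
Let $H,w\ge1$ be integers, and let $K=\lceil H^{1/w}\rceil$. There is an efficiently computable integer function $\rho_w(h,h')$, defined for $0\le h\le h'<H$, with $h\le\rho_w(h,h')\le h'$ and the following properties. For fixed $h$, it changes at most $w-1$ times as $h'$ increases. For fixed $h'$, it takes at most $wK$ values.
\end{lemma}

\begin{proof}
Let $r$ be the largest number in $\{0,\dots,w-1\}$ such that $[h,h']$ contains a multiple of $K^r$. Let $\rho_w(h,h')$ be the smallest such multiple. For fixed $h$, this value depends only on $r$, and $r$ is nondecreasing in $h'$. Moreover, $h'-h<K^{r+1}$, either by the maximality of $r$ or because $H\le K^w$. So for fixed $h'$ and $r$, the value is one of the $K$ multiples of $K^r$ in $(h'-K^{r+1},h']$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $I\subseteq\{1,\dots,k\}$ be an interval of $d$ states. Suppose that all later rows are fixed, and that for each $j>\max I$ we are given the total probability $z_j$ of some set of paths from $j$ to $k+1$. For a choice $\tau$ of the rows in $I$, define $x(\tau)\in[0,1]^I$ by
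\[
x_i=\sum_{j\in I}P_{ij}x_j+\sum_{j>\max I}P_{ij}z_j .
\]
Then a subfamily that $(1-\varepsilon)$-represents the family of all such choices can be computed in time $(2/\varepsilon)^{O(d)}N^{O(1)}$.
\end{lemma}

\begin{proof}
Renumber the states of $I$ as $1,\dots,d$, from last to first. For each choice of row $t$, the value $x_t$ is now an affine function of $x_1,\dots,x_{t-1}$ with nonnegative coefficients. A choice $\tau$ of the first $t$ rows thus determines a vector $x(\tau)\in[0,1]^t$. Let $D$ be the least power of two with $D\ge d$. Put $\delta=\varepsilon/(2d)$ and $H=D(N+1)+1$.

\smallskip\noindent\emph{Groups.}
Let $G_t=\{t-\ell+1,\dots,t\}$, where $\ell$ is the largest power of two dividing $t$. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into groups $G_t,G_{t-\ell},\dots$ of distinct sizes. We call these groups \emph{active} at step $t$. All of them except $G_t$ were also active at step $t-1$.

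The \emph{order} of a group $G$ is $w=D/|G|$, and its \emph{precision} is $\eta_w=\varepsilon/(8w^3)$. Groups of the same order are disjoint, so there are at most $w$ groups of order $w$ in total.

\smallskip\noindent\emph{Algorithm.}
We compute lists $\mathcal F_t$ of choices for the first $t$ rows. The list $\mathcal F_0$ contains only the empty choice. Step $t$ is as follows.
\begin{enumerate}
\item For each $\tau\in\mathcal F_{t-1}$, apply Lemma~\ref{lem:scalar} to row $t$, with objective $x_t$ and error $\delta$. Let $\mathcal C_t$ be the list of all resulting extensions.
\item Apply Lemma~\ref{lem:anchor} to $\mathcal C_t$, using the cost of all $t$ rows and only the coordinates in $G_t$. This defines the anchors $a^h_{G}$, the grids $\Gamma_G(h,\eta)$, and the level function $h_G(\cdot)$ of the group $G=G_t$. They remain fixed from now on.
\item For each active group $G$, of order $w$, and for $c\in\mathbb N$, define
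\[
Y_G(c)=\bigcup_{h\le h_G(c)}\Gamma_G\bigl(\rho_w(h,h_G(c)),\eta_w\bigr),
\qquad\text{and let}\qquad
\mathcal Y_t=\bigcup_{c\in\mathbb N}\ \prod_{G\text{ active}}Y_G(c).
\]
\item For each $y\in\mathcal Y_t$, put into $\mathcal F_t$ a cheapest $\tau\in\mathcal C_t$ with $x(\tau)\ge y$, if there is one.
\end{enumerate}
Since $0\in\mathcal Y_t$, every list has a member of cost $0$.

\smallskip\noindent\emph{Running time.}
In the union that defines $\mathcal Y_t$, it suffices to let $c$ range over the thresholds of the active groups. There are at most $(1+\log D)H$ of these. By Lemma~\ref{lem:index}, a group of order $w$ has
\[
|Y_G(c)|\le2w\,H^{1/w}\,(288w^3/\varepsilon)^{D/w}.
\]
The orders of the active groups are distinct powers of two, so $\sum1/w\le2$ and $\sum(\log w)/w\le2$. The product of these bounds is therefore at most $(2D)^{1+\log D}H^2(2/\varepsilon)^{O(D)}$. Hence $|\mathcal F_t|\le|\mathcal Y_t|\le(2/\varepsilon)^{O(d)}N^{O(1)}$, and the running time follows.

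\smallskip\noindent\emph{Correctness.}
Fix $g\ge0$ and a cost bound. Let $\tau^*$ maximize $\ip g{x(\tau)}$ within that bound, and let $V$ be the maximum. Let $c_t$ be the cost of the first $t$ rows of $\tau^*$. For $y\in\mathbb R^t_{\ge0}$, extend $y$ to $d$ coordinates using rows $t+1,\dots,d$ of $\tau^*$, and let $F_t(y)$ be the inner product of the result with $g$. The function $F_t$ is affine with nonnegative coefficients, and $F_0=V$. Let $g^t$ be its linear part.

Any choice $\tau$ of the first $t$ rows with cost at most $c_t$ can be completed by the rows of $\tau^*$ within the cost bound. So it satisfies $F_t(x(\tau))\le V$. A choice of fewer rows can first be extended by rows of cost $0$. By nonnegativity, for every group $G=G_u$ with $u\le t$,
\begin{equation}\label{eq:cap}
\ip{g^t_G}{x_G(\tau)}\le V\qquad\text{for all $\tau\in\mathcal C_u$ of cost at most $c_t$,}
\end{equation}
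where the subscript denotes restriction to $G$.

We now construct vectors $y^t\in\mathcal Y_t$ and choices $\tau^t\in\mathcal F_t$ of cost at most $c_t$ with $x(\tau^t)\ge y^t$. We start with the empty vector and the empty choice. Let $\xi$ be the value that row $t$ of $\tau^*$ computes from $y^{t-1}$. Since $x(\tau^{t-1})\ge y^{t-1}$, Lemma~\ref{lem:scalar} provides an extension $\tilde\tau^t\in\mathcal C_t$ of $\tau^{t-1}$ that has cost at most $c_t$ and satisfies
\[
x(\tilde\tau^t)\ge\tilde y:=\bigl(y^{t-1},(1-\delta)\xi\bigr).
\]
Moreover, $F_t(\tilde y)\ge(1-\delta)F_{t-1}(y^{t-1})\ge F_{t-1}(y^{t-1})-\delta V$.

For each active group $G=G_u$, of order $w$, consider the index $j=\rho_w(h_G(c_u),h_G(c_t))$. If $u=t$, or if $j$ differs from its value at step $t-1$, round $\tilde y_G$ down to the grid $\Gamma_G(j,\eta_w)$. Otherwise leave $\tilde y_G$ unchanged, as it already lies on that grid. Let $y^t$ be the result.

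We check that \eqref{eq:round} applies to each rounding. Coordinates only decrease over time, so $\tilde y_G\le x_G(\tilde\tau^u)$. The cost of $\tilde\tau^u$ is at most $c_u$, whose level is at most $j$. So \eqref{eq:round} applies with $x=x_G(\tilde\tau^u)$. It follows that $y^t_G\in Y_G(c_t)$ for all active $G$, and thus $y^t\in\mathcal Y_t$. Since $x(\tilde\tau^t)\ge y^t$, the list $\mathcal F_t$ contains a suitable $\tau^t$.

Next, $j\le h_G(c_t)$, so $a^j_G$ is a convex combination of members of $\mathcal C_u$ of cost at most $c_t$. By \eqref{eq:round} and \eqref{eq:cap}, one rounding lowers $F_t$ by at most
\[
\eta_w\ip{g^t_G}{a^j_G+x_G(\tilde\tau^u)}\le2\eta_wV .
\]
As $c_t$ is nondecreasing, Lemma~\ref{lem:index} shows that a group of order $w$ is rounded at most $w$ times. There are at most $w$ such groups. Summing over the powers of two $w$, we obtain
\[
\ip g{x(\tau^d)}\ge F_d(y^d)\ge V-d\delta V-\sum_w2w^2\eta_wV\ge V-\frac\varepsilon2V-\frac\varepsilon2V. \qedhere
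\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Apply Lemma~\ref{lem:block} with $I=\{1,\dots,k\}$ and $z_{k+1}=1$. The coordinate of state $1$ is the winning probability. Return a member of cost at most $B$ that maximizes it.
\end{proof}

\paragraph{Polynomial-Time Approximation for Challengers.}
For part (b), we process the states in blocks. One champ can keep the title through many blocks, so the values of all processed states may still matter. We can afford to remember only $O(L)$ of them. After each block, we therefore forget half of what we remember about each earlier processed block.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Let $D=2^r$ with $6L\le D<12L$. If $k<D$, use part (a) with $\varepsilon=\frac12$. Otherwise, split $\{1,\dots,k\}$ from the right into intervals $I_1,\dots,I_q$ of length $D$, where $q=\lceil k/D\rceil$ and $I_q$ may be shorter. Put $I_0=\{k+1\}$ and $J_s=I_0\cup\dots\cup I_s$.

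Call a nonempty set $S\subseteq J_s$ \emph{$s$-admissible} if $|S\cap I_{s-i}|\le D/2^i$ for $0\le i\le\min(r,s)$, and $S$ has at most one element outside these intervals. Such a set has at most $2D$ elements. The number of such sets is at most
\[
(k+2)\prod_{i=0}^r(\mathrm e\,2^i)^{D/2^i}=2^{O(D)}k .
\]
We need the following property.
\begin{quote}
$(*)$ If $S$ is $(s-1)$-admissible and $S\cup I_s$ carries nonnegative weights, then some $s$-admissible subset of $S\cup I_s$ has at least half of the total weight.
\end{quote}
To see this, keep all of $I_s$. For $1\le i\le\min(r,s)$, the set $S\cap I_{s-i}$ has at most $2D/2^i$ elements, and we keep the $D/2^i$ heaviest, or all of them if there are fewer. At most two elements of $S$ lie outside these intervals, and we keep the heavier one.

\smallskip\noindent\emph{Algorithm.}
For each $s$ and each $s$-admissible $S$, we compute a list $\mathcal T(s,S)$ of pairs $(\sigma,z)$. Here $\sigma$ is a choice of the rows in $I_1\cup\dots\cup I_s$, and $z\in[0,1]^{J_s}$ is zero outside $S$. Each $z_j$ is the total probability, under $\sigma$, of some set of paths from $j$ to $k+1$. For $s=0$, the only pair consists of the empty choice and $z_{k+1}=1$.

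To pass from $s-1$ to $s$, apply Lemma~\ref{lem:block} with $I=I_s$ and $\varepsilon=\frac12$ to each stored pair $(\sigma,z)$. For each returned $\tau$ and each $s$-admissible $S$, add a pair to $\mathcal T(s,S)$. It consists of $\sigma\cup\tau$ and the vector $(z,x(\tau))$ with the entries outside $S$ set to zero. Then replace each list by a subfamily that $\frac12$-represents it, using Lemma~\ref{lem:rep} in dimension $|S|\le2D$. At the end, return the bribery of a stored pair that has cost at most $B$ and the largest $z_1$. Its winning probability is at least $z_1$. After each pruning, the lists have total size $2^{O(D)}N^{O(1)}$, which gives the running time.

\smallskip\noindent\emph{Correctness.}
Fix an optimal bribery $\sigma^*$. For $j\in J_s$, let $g^s_j$ be the probability under $\sigma^*$ that $j$ is the first state of $J_s$ that the chain visits. We claim that for each $s$, some stored pair $(\sigma,z)$ costs no more than the corresponding rows of $\sigma^*$ and satisfies $\ip{g^s}z\ge8^{-s}\OPT$.

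This holds for $s=0$. Let $(\sigma,z)$ be such a pair for $s-1$, and let $\tau^*$ consist of the rows of $\sigma^*$ in $I_s$. Conditioning on the first visited state of $J_s$ gives
\[
\ip{g^{s-1}}z=\ip{g^s}{(z,x(\tau^*))}.
\]
We lose at most a factor $2$ in each of three steps: replacing $\tau^*$ by a returned choice $\tau$, restricting to an admissible set by $(*)$, and pruning the list. In $(*)$, the weight of a state is its term in $\ip{g^s}{(z,x(\tau))}$. None of the steps increases the cost, which proves the claim.

Finally, $g^q$ is the unit vector of state $1$. So the returned pair has $z_1\ge2^{-3q}\OPT$, and $3q\le6k/D\le k/L$.
\end{proof}

\paragraph{Cup Tournaments.}
For cups, Lemma~\ref{lem:rep} suffices. Small subtrees are numerous but can be handled with high precision, and large subtrees are few.

\begin{theorem}\label{thm:cupalg}
Theorem~\ref{thm:alg} holds for \CUP, with $n$ in place of $k$.
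\end{theorem}

\begin{proof}
For a node $v$, let $X_v$ be the family of all choices for the pairs of players below $v$. The vector of a choice is the distribution $q_v$ of the winner at $v$. We compute subfamilies $\mathcal F_v\subseteq X_v$ from the leaves upward, with $\mathcal F_v=X_v$ at a leaf. At the root, we return the best member of cost at most $B$.

Let $v$ have children $u$ and $u'$. Summing over the players $i$ below $u$ and $j$ below $u'$, we have
\begin{equation}\label{eq:cup}
\ip g{q_v}=\sum_{i,j}q_u(i)\,q_{u'}(j)\,\bigl(p_{ij}g_i+(1-p_{ij})g_j\bigr).
\end{equation}
Let $X'_v$ consist of the members of $X_v$ whose restrictions lie in $\mathcal F_u$ and $\mathcal F_{u'}$. For $g\ge0$, the sum \eqref{eq:cup} is linear with nonnegative coefficients in each of $q_u$ and $q_{u'}$. So if $\mathcal F_u$ $\lambda$-represents $X_u$ and $\mathcal F_{u'}$ $\lambda'$-represents $X_{u'}$, then $X'_v$ $\lambda\lambda'$-represents $X_v$. The losses at different nodes therefore multiply.

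The family $X'_v$ has a search procedure. For each pair in $\mathcal F_u\times\mathcal F_{u'}$, apply Lemma~\ref{lem:scalar} to \eqref{eq:cup}, adding one term at a time. Then trim the union of the lists by the same lemma. Use error $\delta/2$ both times.

(a) At a node with $\ell$ leaves, obtain $\mathcal F_v$ from $X'_v$ by Lemma~\ref{lem:rep} with error $\varepsilon_\ell=\frac\varepsilon2(\ell/n)^2$. There are $n/\ell$ such nodes, so the errors sum to at most $\varepsilon$. Since $(n/\ell)^\ell\le2^n$, we have $(2/\varepsilon_\ell)^{O(\ell)}\le(2/\varepsilon)^{O(n)}$, which gives the running time.

(b) Let $D$ be the power of two with $4L\le D<8L$. If $n\le D$, use (a) with $\varepsilon=\frac12$. Otherwise, apply the procedure of (a) with $\varepsilon=\frac12$ to each subtree with $D$ leaves. This loses a factor $2^{n/D}$ in total.

At a node with $2^rD$ leaves, where $r\ge1$, split the coordinates into $2^r$ sets of size $D$. Apply Lemma~\ref{lem:rep} with error $\frac12$ to the projection of $X'_v$ onto each set, and let $\mathcal F_v$ be the union of the results. For any $g\ge0$ and any member, one of the sets contributes at least a $2^{-r}$ fraction of $\ip g{q_v}$. Hence $\mathcal F_v$ $2^{-(r+1)}$-represents $X'_v$. Every list has size $2^{O(D)}N^{O(1)}$, and the logarithm of the total loss is at most
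\[
\frac nD+\sum_{r\ge1}\frac{n}{2^rD}(r+1)=\frac{4n}D\le\frac nL. \qedhere
\]
\end{proof}

\begin{corollary}
For every fixed $c>0$, both \CB{} and \CUP{} have a polynomial-time $2^{cn/\log n}$-approximation. Under SH, neither has a polynomial-time $2^{n/\log^{1+\varepsilon}n}$-approximation for any fixed $\varepsilon>0$.
\end{corollary}

\begin{proof}
Let $L=\lceil(\log n)/c\rceil$, and put $k=n$ for cups. If $L\le k$, use part (b) of Theorem~\ref{thm:alg} or~\ref{thm:cupalg}. Otherwise $k=O(\log n)$, and part (a) gives ratio $2^c\le2^{cn/\log n}$ in polynomial time. The lower bounds are Theorems~\ref{thm:hard}(b) and~\ref{thm:cuphard}.
\end{proof}

\section{Conclusion}

We studied bribery on behalf of a player who enters a challenge the champ tournament in position $k$, when every match can be bribed in advance. Our findings are as follows.
\begin{itemize}
\item There is a polynomial-time approximation scheme for $k=O(\log n)$. Under SH, no constant ratio is possible in polynomial time once $k$ may reach $\log^{1+\varepsilon}n$.
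\item For unrestricted $k$, ratio $2^{cn/\log n}$ is possible in polynomial time for every fixed $c>0$. Under SH, the power of $\log n$ is optimal.
\item Cup tournaments have the same upper and lower bounds on the ratio.
\end{itemize}

Several questions remain. Our lower bound does not exclude a polynomial-time ratio of $2^{o(n/\log n)}$, and it would be interesting to know whether the recently announced subexponential algorithms for 3-SAT lead to one. Our hard cup instances have exponentially small optima, so cups with $\OPT=1$ might allow a better ratio. Finally, our two algorithms use the shape of the tournament tree in different ways, and we do not know whether ratio $2^{cn/\log n}$ is achievable for every binary tournament tree.

\end{document}
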